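# Deep Hierarchies of Rank-r Tables Pass Through an r-State Concept

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. count the states of hidden concepts by the nonnegative rank of a probability table, and substitute the ordinary rank in their experiments. For a single table the two numbers can be arbitrarily far apart. We ask how many levels of a hierarchy this gap can survive, and prove that the answer is bounded in terms of the rank alone. For every $r$ there is an $N(r)$ such that any product of $N(r)$ nonnegative matrices of rank at most $r$ has nonnegative rank at most $r$. The factorization is exact, and no assumption is made on sizes, positivity, mixing or genericity. This improves the bound $r^2$ of Beasley and Laffey to the optimal value at bounded depth. It also shows that their disproved conjecture $\operatorname{rank}_+(M^2)\le\operatorname{rank}M$ becomes true when the exponent may depend on the rank. We show that $N(r)=\Omega(r\log r)$, that polynomial depth suffices for an approximate factorization, and that the exact result extends to continuous variables.

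## 1 Introduction

Learning a discrete concept requires knowing how many values it takes. In the hierarchical models of Kong et al. [1], this number is read from the joint table $P_{\mathbf A,\mathbf B}$ of two sets of variables. Its nonnegative rank is the least number of states of a variable given which $\mathbf A$ and $\mathbf B$ are independent [2].

The nonnegative rank matters when some states are linearly dependent but still cannot be dispensed with. For example, let a parent be uniform on $\mathbb Z_4$, and let its child add a fair bit to it. Their table has rank three and nonnegative rank four, so only the nonnegative rank sees the fourth state. In a hierarchy, however, a high-level concept is observed through many tables in succession. This raises the following question.

> *Through how many levels can a hierarchy carry states that the ordinary rank of its tables does not see?*

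One table of rank three can have arbitrarily large nonnegative rank. A product of two tables of rank $r$ has nonnegative rank at most $r^2$ [3], and it can exceed $r$ [4]. For longer products one might expect the answer to depend on how fast the tables mix. Arbitrarily small transition probabilities could then preserve the extra states for arbitrarily long. We prove that this cannot happen.

Our contributions are the following.

- After $N(r)$ tables of rank at most $r$, the dependence between the two ends is carried exactly by one concept with at most $r$ states (Theorem 4.1). To our knowledge, no depth bound uniform over the tables was known, even for powers of a single matrix.
- The necessary depth is $\Omega(r\log r)$, and no fixed depth gives $O(r)$ states (Theorem 4.3). Depth $O(r^3/\varepsilon^4)$ suffices up to total variation error $\varepsilon$ (Proposition 4.4).
- We derive a limitation of nonnegative-rank tests, and show that deep continuous hierarchies of finite rank contain exact discrete concepts (Section 5).

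## 2 Related Work

**Ranks and latent structure.** Trek separation describes ranks of covariance submatrices in linear models [5]. Kong et al. [1] propose a discrete counterpart based on nonnegative rank, and Chen et al. [6] use tensor rank. In reinforcement learning, the same two ranks distinguish low-rank transition models from latent-variable ones [7].

**Nonnegative rank of products.** The two ranks agree up to rank two [2]. Beasley and Laffey [3] proved $\operatorname{rank}_+(MM')\le\operatorname{rank}M\cdot\operatorname{rank}M'$ for nonnegative $M,M'$. They conjectured $\operatorname{rank}_+(M^2)\le\operatorname{rank}M$, which Gillis and Glineur [4, §4.3] disproved. In max-plus algebra, Izhakian and Merlet [8, Theorem 2.20] bound the factor rank of the $t$-th power of an $n\times n$ matrix by the tropical rank of that matrix, for $t\ge(n-1)^2+1$. Their argument follows optimal walks and does not produce exact factorizations over the reals.

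**Limits of simplicial cones.** The closest result we know is due to Tikuisis [9]. A finite-dimensional directed real ordered vector space with Riesz interpolation is an inductive limit of simplicial spaces of the same dimension. Applied to the direct limit of one infinite sequence of tables, this yields a collapse at some depth depending on that sequence. The new content of Theorem 4.1 is that one depth works for all sequences. A direct compactness argument does not give this, because having nonnegative rank above $r$ is an open condition and can be lost in a limit.

**Techniques.** Lemma A1 uses an Erdős–Szekeres-type colouring of the kind studied in [10]. Sending some errors backward and others forward is the idea behind Levinson's dichotomy theorem [11] and Wiener–Hopf factorization. The lower bounds use standard fooling sets [12].

## 3 Layered Discrete Hierarchies

**Notation.** Inequalities and absolute values of matrices are entrywise. For $M\ge0$, $\operatorname{rank}_+M$ is the least number of nonnegative rank-one matrices summing to $M$. Multiplying by a nonnegative matrix cannot increase it.

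**Data-generating process.** Let $\mathbf A,\mathbf B$ be sets of variables in a discrete hierarchical model. *Layers* between them are sets of variables $\mathbf L_0,\dots,\mathbf L_N$ such that
$$\mathbf A-\mathbf L_0-\mathbf L_1-\cdots-\mathbf L_N-\mathbf B$$
is a Markov chain. Examples are the vertices on a path in a latent tree, the levels of a multi-level DAG, and successive d-separators in a general DAG. After states of probability zero are removed,
$$P_{\mathbf A,\mathbf B}=P_{\mathbf A,\mathbf L_0}\,P(\mathbf L_1\mid\mathbf L_0)\cdots P(\mathbf L_N\mid\mathbf L_{N-1})\,P(\mathbf B\mid\mathbf L_N).\tag{1}$$
Here conditional tables have rows indexed by the conditioning state. Each has the same rank as the corresponding joint table.

**Objective.** Let $N(r)$ be the least $N\ge1$ such that every product of $N$ nonnegative matrices, of any compatible sizes and each of rank at most $r$, has nonnegative rank at most $r$. Set $N(r)=\infty$ if there is no such $N$. By [2], $N(1)=N(2)=1$. We want to know whether $N(r)$ is finite for $r\ge3$.

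## 4 Counting States Across Many Levels

### 4.1 Exact Collapse

**Remarks on the problem.** A long product need not approach a rank-one matrix. Its entries may span arbitrarily many scales, and the scales may change at every level. Approximation is also insufficient, since an arbitrarily small perturbation can raise the nonnegative rank.

**Theorem 4.1 (Collapse at bounded depth).** *$N(r)$ is finite for every $r$.*

The value $r$ in the conclusion is optimal, as the $r\times r$ identity shows.

**Corollary 4.2 (Hierarchical models).** *If at least $N(r)$ of the tables $P_{\mathbf L_{k-1},\mathbf L_k}$ have rank at most $r$, then $\operatorname{rank}_+P_{\mathbf A,\mathbf B}\le r$.*

Indeed, the factors of (1) can be grouped into $N(r)$ consecutive blocks, each containing one such table.

**Proof sketch for Theorem 4.1.** By Ramsey's theorem we may assume that all partial products have the same rank $\rho\le r$. Each level then decomposes the identity of $\mathbb R^\rho$ into rank-one terms. We construct one basis whose coordinate projections are controlled on every interval of levels.

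Some coordinates become negligible with depth, and the others are approximated by nonnegative rank-one terms. Nonnegativity forces each off-diagonal error to be dominated either by earlier levels or by later ones. A fixed-point argument moves all errors to the appropriate sides at once. Each negligible coordinate is then restored with one additional state. Appendix A1 gives the full proof.

### 4.2 Necessary Depth

**Theorem 4.3 (Lower bounds).**

1. *If $m\ge1$ and $4^m\le r+1$, then $N(r)>m4^{m-1}$. Hence $N(r)=\Omega(r\log r)$.*
2. *For all $h,m\ge1$ there is a nonnegative square matrix $M$ with $\operatorname{rank}M=(2h+1)^m$ and $\operatorname{rank}_+(M^h)=(2h+2)^m$.*

**Discussion.** With $m=1$, part 2 shows that the exponent in the repaired Beasley–Laffey inequality must grow at least linearly in the rank. With $h$ fixed and $m\to\infty$, it shows that a polynomial gap between the two ranks survives any fixed depth. The proof is in Appendix A2.

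### 4.3 Approximate Collapse

If a small error is allowed, the depth can be bounded explicitly, and the concept can be obtained by grouping the states of one layer.

**Proposition 4.4 (Polynomial depth).** *Let $Z_0,\dots,Z_N$, with $N\ge2$, be a finite-state Markov chain whose consecutive tables have rank at most $r$. There are $1\le k<N$ and a function $C$ of $Z_k$, taking at most $r$ values, such that*
$$d_{\rm TV}\Big(P_{Z_0,Z_N},\ \sum_cP(c)\,P(Z_0\mid c)\otimes P(Z_N\mid c)\Big)\le4\Big(\frac{r^3}{N-1}\Big)^{1/4}.$$

The proof, in Appendix A3, combines a martingale with a randomly shifted grid.

## 5 Interpretations for Concept Learning

**What a rank test counts.** Kong et al. [1, §4.3] state that, in a non-degenerate faithful model, $\operatorname{rank}_+P_{\mathbf A,\mathbf B}$ equals the least number of states of a t-separating set. This needs further hypotheses, because the variable supplied by a minimal factorization need not be a set of vertices of the graph. A natural repair would require every local table to have full nonnegative rank.

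Corollary 4.2 shows that this repair fails. Consider a chain of $n$-state concepts, for which the formula predicts $n$. The prediction can hold only if **all but at most $N(n-1)-1$ of the tables are invertible**, whatever the parameters and the length of the chain.

**Example.** Mix the transition matrix on $\mathbb Z_4$ from the introduction with a little uniform noise. It is then strictly positive, has distinct rows, and has rank three. Its nonnegative rank is still four, by openness. All its powers have rank three, so the resulting chain is faithful. Every t-separator of the two ends has at least four states, yet their table has nonnegative rank three from depth $N(3)$ on.

**Discrete concepts in continuous hierarchies.** Say that a Markov kernel between measurable spaces has rank at most $r$ if $Q(x,\cdot)=\sum_{a=1}^rf_a(x)\mu_a$, with bounded measurable $f_a$ and finite signed measures $\mu_a$.

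**Corollary 5.1.** *Any composition of $2N(r)+2$ such kernels has the form $\sum_{c=1}^rp_c(x)\nu_c$, where $p(x)$ is a measurable probability vector and the $\nu_c$ are probability measures.*

Thus an exact discrete concept exists even when no variable of the hierarchy is discrete. The proof is in Appendix A4.

## 6 Conclusion

A hierarchy of rank-$r$ tables can carry more than $r$ indispensable states through only a bounded number of levels, and the bound depends on $r$ alone.

**Limitations.** The proof uses Ramsey's theorem repeatedly and gives no useful numerical upper bound on $N(r)$. We do not know whether $N(r)$ is polynomial. The resulting concept reproduces the joint law of the two ends. It need not be unique or coincide with a variable of the model.

## References

[1] L. Kong, G. Chen, B. Huang, E. P. Xing, Y. Chi, K. Zhang. Learning discrete concepts in latent hierarchical models. NeurIPS, 2024. arXiv:2406.00519.

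[2] J. E. Cohen, U. G. Rothblum. Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. *Linear Algebra Appl.* 190, 1993.

[3] L. B. Beasley, T. J. Laffey. Real rank versus nonnegative rank. *Linear Algebra Appl.* 431, 2009.

[4] N. Gillis, F. Glineur. On the geometric interpretation of the nonnegative rank. *Linear Algebra Appl.* 437, 2012.

[5] S. Sullivant, K. Talaska, J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.* 38, 2010.

[6] Z. Chen et al. Learning discrete latent variable structures with tensor rank conditions. arXiv:2406.07020.

[7] A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.

[8] Z. Izhakian, G. Merlet. Semigroup identities of tropical matrices through matrix ranks. arXiv:1806.11028.

[9] A. Tikuisis. Finite dimensional ordered vector spaces with Riesz interpolation and Effros–Shen's unimodularity conjecture. arXiv:1110.6851.

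[10] B. Bukh, J. Matoušek. Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. *Duke Math. J.* 163, 2014.

[11] N. Levinson. The asymptotic nature of solutions of linear systems of differential equations. *Duke Math. J.* 15, 1948.

[12] S. Fiorini, V. Kaibel, K. Pashkovich, D. O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Math.* 313, 2013.

[13] H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter DGVFM* 3, 1957.

---

# Appendix

## A1 Proof of Theorem 4.1

### A1.1 Reduction to a common vector space

Suppose $N(r)=\infty$. Then there are arbitrarily long products of nonnegative matrices of rank at most $r$ whose nonnegative rank exceeds $r$. Every consecutive subproduct also has nonnegative rank above $r$.

Let $P_{kl}$ be the subproduct between positions $k<l$, and colour the pair $(k,l)$ by its rank. By Ramsey's theorem there is a $\rho\in\{1,\dots,r\}$ with the following property. For every $N$, some such product has positions, renumbered $0,\dots,N+1$, for which every $P_{kl}$ has rank $\rho$.

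Take a rank factorization $P_{0,N+1}=UV$. For $1\le k\le N$, equality of ranks gives $P_{0k}=UX_k$ and $P_{k,N+1}=Y_kV$, and hence $X_kY_k=I_\rho$. For $1\le k<l\le N$, the matrix $P_{kl}$ has the column space of $Y_k$ and the row space of $X_l$. Thus $P_{kl}=Y_kHX_l$ for some $H$. The identity $UV=P_{0k}P_{kl}P_{l,N+1}=UHV$ forces $H=I$.

Write $x_{k,i}$ for the columns of $X_k$ and $y_{k,i}$ for the rows of $Y_k$. By Carathéodory's theorem for cones, $I$ is a nonnegative combination of at most $n:=\rho^2$ of the matrices $x_{k,i}y_{k,i}$. Keep those terms, absorb the coefficients into the columns, and pad with zeros. We now have
$$X_k\in\mathbb R^{\rho\times n},\quad Y_k\in\mathbb R^{n\times\rho},\quad X_kY_k=I,\quad M_{kl}:=Y_kX_l\ge0\quad(k<l).$$
We still have $UX_k\ge0$ and $Y_lV\ge0$. Since $UV=(UX_k)M_{kl}(Y_lV)$,
$$\operatorname{rank}_+M_{kl}>\rho\qquad\text{for all }k<l.\tag{2}$$
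We will contradict (2).

### A1.2 Windows and thinning

Call the indices $k$ *levels* and the pairs $K=(k,l)$ with $k<l$ *windows*. For a real $\rho\times\rho$ matrix $H$, put
$$H[k,l]=Y_kHX_l,\qquad \|H\|_K=\min\{c\ge0:|H[k,l]|\le cM_{kl}\},$$
with $\min\emptyset=\infty$. Say that $H$ is *positive on* $K$ if $H[k,l]\ge0$. The identities
$$(HH')[k,m]=H[k,l]\,H'[l,m],\qquad H=X_k\,H[k,l]\,Y_l$$
give the following facts.

- **(P1)** $\|\cdot\|_K$ is a norm that may take the value $\infty$, and $\|I\|_K=1$. Both $I+H$ and $I-H$ are positive on $K$ exactly when $\|H\|_K\le1$.
- **(P2)** If $H$ is positive on $(k,l)$ and $H'$ is positive on $(l,m)$, then $HH'$ is positive on $(k,m)$. For all $H,H'$ of finite norm, $\|HH'\|_{(k,m)}\le\|H\|_{(k,l)}\|H'\|_{(l,m)}$.
- **(P3)** Enlarging a window preserves positivity and does not increase the norm.
- **(P4)** Let $D_i$ be the $i$-th $n\times n$ diagonal matrix unit, and let $E_{j,i}=X_jD_iY_j=x_{j,i}y_{j,i}$. Then $\sum_iE_{j,i}=I$. For $k<j<l$, each $E_{j,i}$ is positive on $(k,l)$ and has norm at most one there.

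For an idempotent $e$, taking the trace of $e=X_k\,e[k,l]\,Y_l\,e$ gives
$$\operatorname{rank}e=\sum_{i,j}e[k,l]_{ij}\;y_{l,j}\,e\,x_{k,i}.\tag{3}$$

We have a sequence of the systems in A1.1, with lengths tending to infinity. All objects below depend on the member of this sequence. The symbols $O(1)$ and $o(1)$ refer to the sequence and are uniform over levels and windows.

To *thin* means to pass to a subsequence, delete levels so that the lengths still tend to infinity, and renumber. Thinning preserves (2). We use Ramsey's theorem in the following form.

> **(R)** Fix $p$ and a compact metric space. Any function from increasing $p$-tuples of levels to that space converges uniformly to a constant after thinning.

To see this, partition the space into finitely many sets of diameter at most $1/j$. In a sufficiently late member of the sequence, select $j$ levels that are homogeneous for this colouring. Do so for every $j$, and pass to a convergent subsequence. For a finite space, the function can be made constant.

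Call $H$ *bounded* if $\|H\|_K=O(1)$ and *null* if $\|H\|_K=o(1)$, uniformly over all windows. Both properties survive thinning.

### A1.3 A basis common to all windows

**Lemma A1.** *Fix $d$ and $m$. Every sufficiently long sequence $v_1,v_2,\dots$ in $\mathbb R^d$ admits a point $v$ and disjoint index intervals $I_1<\dots<I_m$ such that, for each $s$,*
$$v=\sum_{k\in I_s}c_kv_k,\qquad\sum_{k\in I_s}c_k=1,\qquad\sum_{k\in I_s}|c_k|\le3^d.$$

*Proof.* Let $d=1$. Colour $i<j<k$ according to whether $|v_j-v_i|\le|v_k-v_j|$, and take a homogeneous set of size $2m+1$.

If the inequality holds on this set, let $v$ be its first term. For any two later indices $j<k$ in the set, $v=v_j+c(v_k-v_j)$ with $|c|\le1$. If the inequality fails, let $v$ be the last term. For any two earlier indices $i<j$, $v=v_j+c(v_i-v_j)$ with $|c|\le1$. In either case, pair the remaining $2m$ indices consecutively.

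For $d>1$, apply the scalar case to the first coordinate with many intervals. This gives a long sequence of affine combinations that agree in that coordinate. Apply the induction hypothesis to their other coordinates. The bounds on the coefficients multiply. ∎

**Lemma A2.** *Let $e$ be a nonzero bounded idempotent. After thinning there is a bounded rank-one idempotent $f$ with $efe=f$.*

*Proof.* For each window, some term of (3) is at least $1/n^2$. By (R), we may assume that the same $(i,j)$ works for every window. Put
$$u_k=ex_{k,i},\qquad v_l=y_{l,j}e,\qquad h_{kl}=v_lu_k\ne0\quad(k<l).$$
We have
$$e[k,l]_{ij}\,(u_kv_l)[k-1,l+1]=e[k-1,k]\,D_i\,e[k,l]\,D_j\,e[l,l+1].$$
The right side is at most $O(1)M_{k-1,l+1}$ in absolute value. Since $e[k,l]_{ij}h_{kl}\ge1/n^2$,
$$\|u_kv_l/h_{kl}\|_{(k-1,l+1)}=O(1).\tag{4}$$

For $k<k'<l<l'$, define
$$\chi(k,k',l,l')=\frac{h_{kl}h_{k'l'}}{h_{kl'}h_{k'l}}.$$
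By (R), assume that $\chi$ converges uniformly in $\mathbb R\cup\{\infty\}$. The identity $\chi(k,k'',l,l')=\chi(k,k',l,l')\chi(k',k'',l,l')$ shows that the limit is $0$, $1$ or $\infty$.

Choose levels $k_0<\dots<k_\rho<l_0<\dots<l_\rho$. The matrix $(h_{k_al_b})_{a,b=0}^\rho$ has rank at most $\rho$, so its determinant vanishes. Suppose $\chi\to\infty$. Swapping an inverted pair of a permutation then multiplies the absolute value of its determinant term by a factor tending to infinity. The identity term therefore dominates the sum of all the others, which is impossible. If $\chi\to0$, the order-reversing term dominates in the same way. Hence $\chi\to1$.

Let $1$ and $N$ be the end levels, and set $\hat u_k=u_k/h_{kN}$ and $\hat v_l=v_lh_{1N}/h_{1l}$. For $1<k<l<N$, we obtain from the above and (4) that
$$\hat v_l\hat u_k=\chi(1,k,l,N)^{-1}=1+o(1),\qquad\|\hat u_k\hat v_l\|_{(k-1,l+1)}=O(1).$$

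Apply Lemma A1 to $(\hat u_k,\hat v_k)\in\mathbb R^{2\rho}$, $1<k<N$. This gives a point $(u,v)$ and intervals $I_1<\dots<I_m$, where we may let $m\to\infty$. Expand $u$ over $I_s$ and $v$ over $I_{s+1}$. We get $vu=1+o(1)$, and $\|uv\|_K=O(1)$ whenever $K$ contains both intervals in its interior.

Keep only one level from each of $I_1,I_4,I_7,\dots$. Every remaining window has two consecutive intervals in its interior. So $f=uv/(vu)$ is a bounded rank-one idempotent. Since $eu=u$ and $ve=v$, it satisfies $efe=f$. ∎

The matrix $e-f$ is again a bounded idempotent. Starting from $I$ and applying Lemma A2 repeatedly, we obtain $\rho$ bounded rank-one idempotents with pairwise products zero and sum $I$. After a change of basis, which leaves every $M_{kl}$ unchanged, they are the diagonal matrix units $e_1,\dots,e_\rho$.

By (R), for each $\alpha$ we may assume that either $\|e_\alpha\|_K>1/2$ for every window, or $\|e_\alpha\|_K\le1/2$ for every window. In the second case, (P2) gives $\|e_\alpha\|_{(k,k+p)}\le2^{-p}$. Keeping every $\lfloor\sqrt N\rfloor$-th level then makes $e_\alpha$ null.

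Let $S$ be the set of indices of the first kind, and from now on put $e=\sum_{\alpha\in S}e_\alpha$. Then $I-e$ is null. The set $S$ is nonempty because $\|I\|_K=1$.

### A1.4 Weights between coordinates

For $\alpha,\beta\in S$, let $e_{\alpha\beta}$ be the matrix unit and define $w_K(\alpha,\beta)=1/\|e_{\alpha\beta}\|_K\in[0,\infty)$. Then $w_K(\alpha,\alpha)<2$.

If $K^{(1)},\dots,K^{(p)}$ lie inside $K$, in increasing order and with disjoint interiors, then (P2) and (P3) give
$$\prod_{s=1}^pw_{K^{(s)}}(\alpha_s,\alpha_{s+1})\le w_K(\alpha_1,\alpha_{p+1}).\tag{5}$$
Since $e_\alpha He_\beta=H_{\alpha\beta}e_{\alpha\beta}$ and the $e_\alpha$ are bounded, every $H$ of finite norm satisfies
$$|H_{\alpha\beta}|\le O(1)\,\|H\|_{(k,l)}\,w_{(k-1,l+1)}(\alpha,\beta).\tag{6}$$
For $\alpha\ne\beta$ we have $(I\pm se_{\alpha\beta})(I\pm te_{\alpha\beta})=I\pm(s+t)e_{\alpha\beta}$, with matching signs. So (P1) and (P2) give
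$$w_{(k,l)}(\alpha,\beta)+w_{(l,m)}(\alpha,\beta)\le w_{(k,m)}(\alpha,\beta).\tag{7}$$

Write $K'<K$ if $K'$ ends strictly before $K$ begins.

**Lemma A3.** *After thinning there is an $\varepsilon=o(1)$, with $\varepsilon\le1$, such that each ordered pair of distinct $\alpha,\beta\in S$ can be assigned one of two types:*

- *left: $w_K(\alpha,\beta)\le\varepsilon\,w_{K'}(\alpha,\beta)$ whenever $K'<K$;*
- *right: $w_K(\alpha,\beta)\le\varepsilon\,w_{K'}(\alpha,\beta)$ whenever $K<K'$.*

*Proof.* Treat the pairs one at a time. By (R), the weight vanishes on all windows or on none. If it always vanishes, call the pair left.

Otherwise, assume by (R) that $w_K/w_{K'}$, for $K'<K$, converges uniformly to some $\lambda\in[0,\infty]$. Apply (7) to the windows $(3,4)$ and $(4,5)$, and divide by $w_{(1,2)}$. This gives $2\lambda\le\lambda$. Hence $\lambda=0$, which is the left type, or $\lambda=\infty$, which is the right type. ∎

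For either type, it follows that
$$w_{(k,l)}(\alpha,\beta)\le\varepsilon\,w_{(k-2,l+2)}(\alpha,\beta)\qquad(\alpha\ne\beta).\tag{8}$$

**Lemma A4.** *After thinning, for all distinct $\alpha_1,\dots,\alpha_p\in S$ with $p\ge2$, and with indices taken modulo $p$,*
$$\pi_K:=\prod_{s=1}^pw_K(\alpha_s,\alpha_{s+1})=o(1).$$

*Proof.* There are finitely many cycles, so treat them one at a time. Take $p$ consecutive windows. For every rotation $t$ of the cycle, (5) gives
$$\prod_sw_{K^{(s)}}(\alpha_{s+t},\alpha_{s+t+1})<2.$$
Multiplying over the $p$ rotations gives $\prod_s\pi_{K^{(s)}}<2^p$. So $\pi_K\ge2$ cannot hold for all windows of any thinned system. By (R), we may assume $\pi_K<2$ for all windows. Then (8) gives $\pi_K\le2\varepsilon^p$ once two levels are deleted at each end. ∎

No more thinning is needed. Renumber the levels so that $0$ is in the middle, and put $K_m=(-m,m)$. Only boundedly many levels are used below.

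### A1.5 An approximate decomposition

For each $\alpha\in S$, choose by (P4) an index $i$ with $(E_{0,i})_{\alpha\alpha}\ge1/n$, and put $F_\alpha=E_{0,i}/(E_{0,i})_{\alpha\alpha}$. This matrix has rank one, is positive on $K_1$, and has norm at most $n$ there. By (6),
$$|(F_\alpha)_{\beta\gamma}|\le O(1)\,w_{K_2}(\beta,\gamma)\qquad(\beta,\gamma\in S).$$
Since $F_\alpha$ has rank one and $(F_\alpha)_{\alpha\alpha}=1$, Lemma A4 gives
$$(F_\alpha)_{\beta\beta}=(F_\alpha)_{\alpha\beta}(F_\alpha)_{\beta\alpha}=o(1)\qquad(\beta\in S,\ \beta\ne\alpha).$$

Define $w(\alpha,\beta)=w_{K_4}(\alpha,\beta)$ for $\alpha\ne\beta$, and $w(\alpha,\alpha)=1$. Using (8) for the off-diagonal entries, we obtain
$$e\Big(\sum_{\alpha\in S}F_\alpha\Big)e=e+R,\qquad|R_{\alpha\beta}|\le\eta\,w(\alpha,\beta),\qquad\eta=o(1),\tag{9}$$
where $R$ is supported on $S\times S$.

The weight of a walk in $S$ is the product of $w$ along it. By Lemma A4, every closed walk has weight at most one, sufficiently far along the sequence.

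### A1.6 Removing the error

**Lemma A5.** *Let $m=2\rho^2+2$. There are matrices $a,b$ supported on $S\times S$ such that*
$$(e+a)(e+R)(e+b)=e,\qquad\|a\|_{(-m-2,-m-1)}=o(1),\qquad\|b\|_{(m+1,m+2)}=o(1).$$

*Proof.* **Step 1: a bound closed under the error terms.** Define finite trees recursively. A tree for $(\alpha,\beta)$, with $\alpha\ne\beta$, consists of:

- a root labelled $(\alpha,\beta)$, with a choice of $\gamma,\delta\in S$;
- if $\gamma\ne\alpha$, a tree for $(\alpha,\gamma)$, which must be a left pair;
- if $\delta\ne\beta$, a tree for $(\delta,\beta)$, which must be a right pair.

Its weight is $w(\gamma,\delta)$ times the weights of the subtrees present. This is the weight of a walk from $\alpha$ to $\beta$ in which each subtree occupies a contiguous segment.

Suppose a node has a descendant with the same label. Replacing the node's subtree by the descendant's gives a smaller valid tree. It deletes two closed walks, possibly empty, so the weight does not decrease. The maximum weight $G(\alpha,\beta)$ of a tree for $(\alpha,\beta)$ is therefore attained by a tree with at most $\rho^2$ nodes on each branch.

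Put $G(\alpha,\alpha)=1$. Then $w\le G$, and
$$G(\alpha,\gamma)\,w(\gamma,\delta)\,G(\delta,\beta)\le G(\alpha,\beta)\tag{10}$$
whenever $(\alpha,\gamma)$ is left or diagonal and $(\delta,\beta)$ is right or diagonal. For $\alpha\ne\beta$, this follows from the definition of a tree. For $\alpha=\beta$, the left side is the weight of a closed walk.

**Step 2: comparison with a fixed window.** We claim that a tree for $(\alpha,\beta)$ with at most $p$ nodes on each branch has weight at most $w_{K_{2p+2}}(\alpha,\beta)$. For $p=1$, this is the definition of $w$.

For the step from $p$ to $p+1$, put $q=2p+2$. By induction and Lemma A3, the left subtree has weight at most $w_{(-q-2,-q-1)}(\alpha,\gamma)$. Likewise, the right subtree has weight at most $w_{(q+1,q+2)}(\delta,\beta)$. The middle factor is $w_{K_4}(\gamma,\delta)$, or can be omitted if $\gamma=\delta$. These windows are in increasing order inside $K_{q+2}$, so (5), applied to the factors present, proves the claim.

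Thus $G\le w_{K_m}$ off the diagonal. Applying Lemma A3 once more,
$$G\le w_{(-m-2,-m-1)}\ \text{ on left pairs},\qquad G\le w_{(m+1,m+2)}\ \text{ on right pairs}.\tag{11}$$

**Step 3: a fixed point.** For $z$ supported on $S\times S$, write $z=a+b$, where $b$ contains the entries at right pairs and $a$ contains the rest. Set
$$\Phi(z)=-R-aR-Rb-ab-aRb.$$
Then $(e+a)(e+R)(e+b)=e+z-\Phi(z)$.

If $|z|\le2\eta G$, then (9) and (10) give
$$|\Phi(z)|\le(\eta+8\rho\eta^2+4\rho^2\eta^3)\,G\le2\eta G$$
for small $\eta$. By Brouwer's theorem, $\Phi$ has a fixed point in this box. Its parts $a,b$ solve the required equation. Their norms on the stated windows are $O(\eta)$, by (11) and the boundedness of the $e_\alpha$. ∎

Since $I-e$ is null, (P1) shows that $e+a$ is eventually positive on $(-m-2,-m-1)$, and $e+b$ on $(m+1,m+2)$. By (9) and Lemma A5,
$$e=\sum_{\alpha\in S}(e+a)F_\alpha(e+b).\tag{12}$$
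By (P2) and (P3), this writes $e$ as a sum of $|S|$ matrices of rank at most one, each positive on $K_{m+2}$.

### A1.7 Restoring the null coordinates

**Lemma A6.** *Suppose that $I-g$ is null and that $g$ is a sum of $p\le\rho$ matrices of rank at most one, each positive on $(k,l)$. Let $f$ be a null rank-one idempotent. Then $g+f$ is eventually a sum of $p+1$ matrices of rank at most one, each positive on $(k-1,l+1)$.*

*Proof.* Eventually $|f[k,l]|\le M_{kl}\le2g[k,l]$. Apply (3) to $f$. It follows that there are indices $i,j$ and a summand $F$ of $g$ for which
$$\tau:=F[k,l]_{ij}\;y_{l,j}fx_{k,i}\qquad\text{satisfies}\qquad|\tau|\ge\frac1{2pn^2}.$$
Put $a=\tau^{-1}fE_{k,i}$ and $b=E_{l,j}f$. A rank-one idempotent satisfies $fHf=\operatorname{tr}(fH)f$ for every $H$. Hence $aFb=f$, and so
$$F+f=\tfrac12(I+a)F(I+b)+\tfrac12(I-a)F(I-b).$$
Both terms have rank at most one. Moreover, $\big((I\pm a)F(I\pm b)\big)[k-1,l+1]$ equals
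$$\big(M_{k-1,k}\pm\tau^{-1}f[k-1,k]D_i\big)\;F[k,l]\;\big(M_{l,l+1}\pm D_jf[l,l+1]\big).$$
The outer factors are eventually nonnegative, because $f$ is null and $\tau^{-1}=O(1)$. The other summands of $g$ remain positive by (P3). ∎

Start from (12), and apply Lemma A6 to each $e_\alpha$ with $\alpha\notin S$ in turn. At every stage $I-g$ is a sum of null idempotents, so the lemma applies.

In the end, $I$ is a sum of $\rho$ matrices of rank at most one, all positive on one window $(k,l)$. Thus $M_{kl}=I[k,l]$ has nonnegative rank at most $\rho$. This contradicts (2) and proves Theorem 4.1. ∎

## A2 Proof of Theorem 4.3

Suppose a nonnegative square matrix $P$ has positive diagonal and $P_{ab}P_{ba}=0$ for all $a\ne b$. A nonnegative rank-one matrix below $P$ can be positive at only one diagonal position. So $P$ has full nonnegative rank. The hypothesis is preserved by Kronecker products and by direct sums with an identity matrix.

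For even $q$, let $C_q=I+\Pi_q$, where $\Pi_q$ is the cyclic shift on $\mathbb Z_q$. Exactly one eigenvalue of $C_q$ vanishes, so its rank is $q-1$. The support of $C_q^h$ is given by $b-a\in\{0,\dots,h\}$. Hence $C_q^h$ satisfies the hypothesis when $2h<q$. Taking $M=C_{2h+2}^{\otimes m}$ proves part 2.

For part 1, write $C_4^{\otimes m}$ as a product of $m$ matrices, each acting on one coordinate of $\mathbb Z_4^m$. Each of them is a direct sum of $4^{m-1}$ copies of $C_4$. It is therefore a product of $4^{m-1}$ matrices that act as $C_4$ on one block and as the identity elsewhere.

This gives $m4^{m-1}$ factors of rank $4^m-1$ whose product is $C_4^{\otimes m}$. Append an identity block of size $r+1-4^m$ to each factor. The factors now have rank $r$, and their product has nonnegative rank $r+1$. ∎

## A3 Proof of Proposition 4.4

Put $\theta=(r^3/(N-1))^{1/4}$, and assume $4\theta<1$, since otherwise there is nothing to prove. Let $\pi$ be the law of $Z_0$, and let $p_k\in L^2(\pi)$ be the random density of $Z_0$ given $Z_k$.

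The Markov property gives $p_{k+1}=\mathbb E[p_k\mid Z_{k+1}]$. Hence all $p_k$ with $k\ge1$ take values in one space of dimension at most $r$, and
$$\sum_{k=1}^{N-1}\mathbb E\|p_k-p_{k+1}\|^2\le\mathbb E\|p_1\|^2\le r.$$
The last inequality holds because $\mathbb E\|p_1\|^2$ is the squared Hilbert–Schmidt norm of a conditional expectation operator, which is a contraction of rank at most $r$. Choose $k$ whose term is at most $r/(N-1)$.

Partition this space by a randomly shifted cubic grid of side $2\theta/\sqrt r$. Its cells have diameter at most $2\theta$, and it separates two points $x,y$ with probability at most $r\|x-y\|/(2\theta)$. So for some fixed grid, $p_k$ and $p_{k+1}$ lie in different cells with probability at most $\theta/2$.

Call a cell $c$ *good* if $P(p_k\in c,\ p_{k+1}\in c)>\frac12P(p_k\in c)$. The probability that $p_k$ lies outside the good cells is at most $\theta$. The matrix $P(p_k\in c,\ p_{k+1}\in c')$, indexed by good cells, is strictly diagonally dominant and hence invertible. It is obtained from $P_{Z_k,Z_{k+1}}$ by merging and deleting rows and columns. So there are at most $r$ good cells.

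Let $C$ be the cell of $p_k$ if that cell is good, and a fixed good cell otherwise. Choose a probability density $q_c$ in each good cell. Total variation distance is at most half the $L^2(\pi)$ distance, so $\mathbb E\,d_{\rm TV}(p_k,q_C)\le2\theta$. By convexity, $\mathbb E\,d_{\rm TV}(\mathbb E[p_k\mid C],q_C)\le2\theta$ as well.

Replacing $P(Z_0\mid Z_k)$ by $P(Z_0\mid C)$ in the factorization through $Z_k$ therefore changes the joint law by at most $4\theta$. The resulting law is the one in the statement. ∎

## A4 Proof of Corollary 5.1

We use Richter's theorem [13]: the integral of an integrable $\mathbb R^d$-valued function against a positive measure is a nonnegative combination of at most $d$ of its values.

Take consecutive kernels $Q=\sum_af_a\mu_a$ and $Q'=\sum_bg_b\mu'_b$. Let $\lambda=\sum_a|\mu_a|$, let $\phi_a=d\mu_a/d\lambda$, and put $q(x,z)=\sum_af_a(x)\phi_a(z)$. For each $x$, we have $q(x,\cdot)\ge0$ almost everywhere. The set of vectors $(f_a(x))_a\in\mathbb R^r$ has a countable dense subset. So after one null set of $z$ is deleted, $q(x,z)\ge0$ for all $x$ and $z$.

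Apply Richter's theorem to $(\phi_ag_b)_{a,b}$. This gives finitely many points $z_j$ and weights $\omega_j\ge0$ with
$$QQ'(x,\cdot)=\sum_j\omega_j\,q(x,z_j)\,Q'(z_j,\cdot).$$
Write this as $QQ'=UV$, where $U(x,j)=\omega_jq(x,z_j)$ and $V(j,\cdot)=Q'(z_j,\cdot)$. Both factors are nonnegative and have rank at most $r$.

Put $N=N(r)$, and group the $2N+2$ kernels into consecutive pairs. Their composition is
$$U_0\,(V_0U_1)(V_1U_2)\cdots(V_{N-1}U_N)\,V_N.$$
The $N$ middle factors are finite nonnegative matrices of rank at most $r$. By Theorem 4.1, the composition equals $\sum_{c=1}^rp_c(x)\nu_c$ with measurable $p_c\ge0$ and finite measures $\nu_c\ge0$.

Normalize each nonzero $\nu_c$ and rescale $p_c$ accordingly. If $\nu_c=0$, set $p_c=0$ and replace $\nu_c$ by any probability measure. Comparing total masses gives $\sum_cp_c(x)=1$. ∎
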